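# Quasi-NP-Hardness of Learning Latent-State Models of Undercomplete POMDPs, with Any Polynomial Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of fitting a partially observable Markov decision process (POMDP) to offline data. Suppose that the horizon, the numbers of states, actions and observations, the undercompleteness constant and the coverage constant are all at most $K$. Then $\mathrm{poly}(K)$ episodes suffice to fit an accurate POMDP. We prove that no polynomial-time algorithm can write one down, unless NP has randomized quasi-polynomial-time algorithms.

The result holds even if the fitted POMDP need not be undercomplete and only has to come within total variation distance $0.99$ of the data distribution. It extends to quasi-polynomial-time algorithms that use $K^{(\log K)^{1-\eta}}$ latent states, for any fixed $\eta\in(0,1)$. On the same instances, an exact observable operator model can be learned in polynomial time. Latent-state models can therefore be computationally harder to learn than predictive ones. The proof builds a POMDP whose state stores a graph coloring and whose emission kernel has a polynomially bounded left inverse, but whose trajectories can be simulated without the coloring.

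## 1. Introduction

In many applications of reinforcement learning (RL), the agent sees only a noisy signal of the state. The POMDP is the standard model of this situation. A standard way to use it is to fit transition and emission tables to data and pass them to a planner.

Fitting is well understood when the emission and transition matrices both have well-conditioned inverses. Spectral methods then recover the tables in polynomial time (Mossel & Roch, 2005; Azizzadenesheli et al., 2016). Jin et al. (2020) showed that the condition on the transitions is statistically unnecessary. The condition on the emissions, called undercompleteness, is enough. Guo et al. (2022) carried this result to offline data.

Both algorithms search for a POMDP in a confidence region defined by moment equations, and neither paper gives an efficient search for the general case. Later algorithms search by likelihood instead (Liu et al., 2022; Zhang & Jiang, 2025).

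One might hope that this cost can be avoided. The standard cryptographic obstruction to learning hidden Markov models is not undercomplete. Moreover, a planner does not need the true states, so the learner may use many more states than the environment has. This raises the following question.

*Can some POMDP, of any polynomial size, be fitted in polynomial time to data from an undercomplete POMDP?*

We answer it in the negative, assuming that NP has no randomized quasi-polynomial-time algorithms. Let $K$ bound all parameters of the true POMDP, including its undercompleteness constant, and fix $\eta\in(0,1)$.

- **Extra states do not help.** No quasi-polynomial-time algorithm finds a POMDP with $K^{(\log K)^{1-\eta}}$ states within total variation distance $0.99$ of the truth (Theorem 4.4). In particular, neither the moment search nor the likelihood search can be made efficient (Corollary 4.6).
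- **Storing the history is nearly optimal at short horizons.** At accuracy $1/K$, the lower bound $2^{(\log K)^{2-\eta}}$ already holds for horizon at most $\log K$. A POMDP that stores the entire history then has only $2^{O(\log^2K)}$ states.
- **The number of states cannot be estimated.** Given an exact predictive model, it is hard to distinguish whether $K$ states suffice or more than $K^{(\log K)^{1-\eta}}$ are needed (Theorem 4.3).
- **Prediction is easy on the same instances.** They can be learned exactly by observable operator models in polynomial time (Proposition 4.5). This part is unconditional.

These results concern the fitting step. They do not rule out algorithms that never output a finite-state model. Our instances have polynomially large action sets and undercompleteness constants. We leave open the case of a constant undercompleteness parameter and the case without actions.

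We discuss earlier work in §1.1 and fix notation in §1.2. The problem is defined in §2 and the reduction in §3. The results are stated in §4, and the two theorems are proved in §5. The appendices contain the remaining proofs.

### 1.1. Related Work

**POMDPs.** Our starting point is the offline algorithm of Guo et al. (2022), which builds on Jin et al. (2020). Golowich et al. (2022) give a quasi-polynomial-time learner when the observability parameter is constant. The lower bound that they discuss comes from planning, which plays no role here. Shaw et al. (2026) study the recovery of explicit transition and observation tables under weakened rank assumptions.

**Hardness of Learning Automata.** Noisy parity gives representation-independent hardness for probabilistic automata and hidden Markov models (Kearns et al., 1994; Mossel & Roch, 2005). Those instances are not undercomplete, and prediction itself is hard on them. Abe & Warmuth (1992) prove hardness of likelihood maximization on arbitrary data, and Zubia & Jansen (2026) study the complexity of hidden Markov model identification.

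Closest in form to our result is the theorem of Pitt & Warmuth (1993) that the smallest deterministic automaton consistent with a labeled sample cannot be approximated within any polynomial. Their input specifies the automaton's behavior only partly. Ours specifies the entire process.

**Predictive Models.** Observable operator models (Jaeger, 2000) and predictive state representations (Littman et al., 2001) replace latent probabilities by signed linear algebra. Converting them to latent-state models is related to nonnegative matrix factorization, whose exact version is NP-hard (Vavasis, 2009). To our knowledge, no earlier result for undercomplete POMDPs excludes an arbitrary polynomial increase in the number of states.

**Proof Techniques.** We hide a coloring by permuting its colors, following Goldreich et al. (1991), inside a two-prover zero-knowledge game in the style of Dwork et al. (1992). Applebaum et al. (2008) give other connections between zero knowledge and learning. We measure a strategy by the Euclidean norm of its projection, as do Dinur & Steurer (2014). We bound what a short message retains by hypercontractivity, as do Gavinsky et al. (2007). Our contribution is to turn such a game into a lower bound on latent states, and to add an undercomplete emission kernel that preserves zero knowledge.

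### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and $x_{i:j}=(x_i,\dots,x_j)$. The symbol $\log$ denotes the base-two logarithm. For a matrix, $\|\cdot\|$ is the $\ell^1\to\ell^1$ operator norm, which is multiplicative under Kronecker products. Stochastic matrices act on column vectors. The vectors $e_\omega$ form the standard basis, and $\mathbf 1$ is the all-ones vector.

## 2. Preliminary

A POMDP $\theta$ has a horizon $H$ and finite sets $\mathcal S_h,\mathcal O_h,\mathcal A_h$ of states, observations and actions, which may depend on the step. It is specified by an initial distribution, transition kernels $\mathcal T_h(s'\mid s,a)$ and emission kernels $\mathcal E_h(o\mid s)$. Its *width* is $\max_h|\mathcal S_h|$.

A *process* assigns a distribution $P(o_{1:H}\,\|\,a_{1:H-1})$ to every action sequence, such that the marginal of $o_{1:h}$ does not depend on $a_{h:H-1}$. Every POMDP defines a process $P_\theta$. An *observable operator model* (OOM) is a representation

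$$P(o_{1:H}\,\|\,a_{1:H-1})=B_{H-1}(a_{H-1},o_H)\cdots B_1(a_1,o_2)\,b(o_1)$$

by real matrices, whose entries may be negative. Its dimension is the largest side of these matrices.

The behavior policy $\bar\pi$ chooses independent uniform actions. We write $d(P,P')$ for the total variation distance between the episode distributions of $P$ and $P'$ under $\bar\pi$. A small distance only requires a fit to the data distribution, with no extrapolation to other policies.

### 2.1. Undercomplete POMDP

**Definition 2.1.** A POMDP is *$\gamma$-undercomplete* if each emission matrix has a left inverse $U_h$ with $\|U_h\|\le\gamma$. The class $\Theta_K$ consists of the $K$-undercomplete POMDPs such that

$$H,\ |\mathcal S_h|,\ |\mathcal O_h|,\ |\mathcal A_h|\le K,\qquad \mathbb P^{\bar\pi}(s_h=s)\ge 1/K\quad\text{for all }h,s.$$

This is a tabular case of the setting of Guo et al. (2022), in which every policy has coverage constant at most $K$.

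A learner receives $K$, the action and observation sets, and episodes from an unknown $\theta^*\in\Theta_K$. It returns the rational tables of a POMDP $\widehat\theta$ with the same actions and observations. We do not require $\widehat\theta\in\Theta_K$.

**Assumption 2.2.** $\mathrm{NP}\not\subseteq\mathrm{BPTIME}\big(2^{(\log n)^{O(1)}}\big)$.

This assumption follows from the randomized exponential time hypothesis.

### 2.2. Tools

We use three published results.

**Fact 2.3** (Gap coloring; Feige et al., 2002). There is $\epsilon_0>0$ such that it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic. We call the latter graphs *far from colorable*.

**Fact 2.4** (Parallel repetition; Raz, 1998). For every $v<1$ and integer $q$ there is $c>0$ with the following property. If a two-player game has value at most $v$ and answer sets of size at most $q$, then its $r$-fold parallel repetition has value at most $2^{-cr}$.

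**Fact 2.5** (Hypercontractivity; O'Donnell, 2014, Theorem 9.21). A polynomial $f$ of degree at most $r$ in independent uniform signs satisfies $\|f\|_q\le(q-1)^{r/2}\|f\|_2$ for all $q\ge2$.

## 3. Reduction

### 3.1. General Framework

Given a graph, we construct a process with $m$ registers. Each of the first $m$ actions loads a long sign vector into one register. The last action asks each register a question about the graph. The answer is slightly correlated with the loaded vector.

The state of a POMDP is drawn before the last action is chosen, so it must be ready for every question. A proper coloring lets it compress each loaded vector to one bit. If the graph is far from colorable, no comparable compression exists. The process itself is computable from the graph alone.

Fix $\eta\in(0,1)$ and a 5-regular graph $(V,E)$ on $n$ vertices. Throughout, $n$ is sufficiently large in terms of $\eta$. Set

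$$p=\lceil4/\eta\rceil,\qquad t=\lceil\log n\rceil,\qquad m=2\lceil(\log n)^p\rceil,\qquad k=(162n^3)^t.\tag{3.1}$$

Thus $m$ is even and $\log k=O(\log^2n)=o(m)$.

### 3.2. The Coloring Game

Each vertex $v$ has two *shares*, $(v,0)$ and $(v,1)$. Shares take values in $\mathbb F_3$, and their sum is the color of $v$. The four shares of an edge are listed in a fixed order, endpoint by endpoint. A label of an edge is an element of

$$\Lambda=\{\sigma\in\mathbb F_3^4:\sigma_1+\sigma_2\ne\sigma_3+\sigma_4\},\qquad|\Lambda|=54.$$

The first player receives a uniform edge and returns a label. The second receives a uniform share of that edge and returns a value. They win if they agree on that share. By regularity, the second player's question is uniform over all shares.

Suppose that the graph is far from colorable. A deterministic strategy of the second player defines a coloring. On each monochromatic edge, it disagrees with every label in at least one share. The value is therefore at most $1-\epsilon_0/4$. By Fact 2.4, there is an absolute $c_0>0$ such that

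$$\text{the value of the }r\text{-fold game is at most }2^{-c_0r}.\tag{3.2}$$

One register holds $t$ copies of the game. Define

$$\mathcal I=E^t,\quad\Sigma=\Lambda^t,\quad\mathcal J=(V\times\{0,1\})^t,\quad\mathcal C=\mathcal J\times\mathbb F_3^t,\quad L=|\mathcal J|.$$

For $i\in\mathcal I$, the notation $j\sim i$ means that each $j_l$ is an independent uniform share of $i_l$. For such $j$, let $\sigma(j)\in\mathbb F_3^t$ be the values that $\sigma\in\Sigma$ assigns to these shares. For arbitrary $(j,\tau)\in\mathcal C$, put

$$\Gamma(j,\tau\mid i,\sigma)=\prod_{l=1}^t\begin{cases}\mathbb 1\{\tau_l=\sigma_l(j_l)\}&\text{if }j_l\text{ is a share of }i_l,\\1/3&\text{otherwise.}\end{cases}$$

**Seeds.** Fix a 3-wise independent family of at most $(3n)^3$ uniform-valued maps $g:V\to\mathbb F_3$. For example, evaluate the polynomials of degree at most two over a field of characteristic three with between $n$ and $3n$ elements, and keep one coordinate.

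A base seed consists of such a map $g$ and a permutation $\psi$ of $\mathbb F_3$. Given a proper coloring $w$, it assigns

$$(v,0)\mapsto g(v),\qquad(v,1)\mapsto\psi(w(v))-g(v).$$

Let $\mathcal X$ be the set of $t$-tuples of base seeds. Each $x\in\mathcal X$ then gives answers $x(i)\in\Sigma$ and $x(j)\in\mathbb F_3^t$. These answers depend on $w$, but the set $\mathcal X$ does not. Each of $|\mathcal X|$, $|\mathcal C|$ and $|\mathcal I||\Sigma|$ is at most $k$.

**Lemma 3.1** (Zero knowledge). For every proper coloring and uniform $x\in\mathcal X$, the label $x(i)$ is uniform on $\Sigma$. For all $i,\sigma,j,\tau$,

$$\mathbb P\big(x(j)=\tau\mid x(i)=\sigma\big)=\Gamma(j,\tau\mid i,\sigma).$$

*Proof.* Given in §A.1. □

**Loading actions.** Take an $m$-wise independent family of at most $(2k)^m$ sign vectors in $\{\pm1\}^{\mathcal C}$. It is obtained in the same way, from polynomials of degree less than $m$ in characteristic two. Multiply every member coordinatewise by one common uniform sign vector. The resulting indexed family $\mathcal U$ is still $m$-wise independent. Define

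$$Z_x(u)=\sum_{j\in\mathcal J}u(j,x(j)),\qquad\bar Z_{i,\sigma}(u)=\sum_{(j,\tau)\in\mathcal C}\Gamma(j,\tau\mid i,\sigma)\,u(j,\tau),\qquad W=\lceil m\sqrt L\rceil.$$

If the graph is 3-colorable, fix a proper coloring before drawing $\mathcal U$.

**Lemma 3.2.** With probability at least $0.99$, the following event $\mathcal G$ holds. For all $u\in\mathcal U$, we have $|\bar Z_{i,\sigma}(u)|\le W$ for all $i,\sigma$ and, in the colorable case, $|Z_x(u)|\le W$ for all $x$.

*Proof.* Given in §A.2. □

### 3.3. The Observable Operators

Let $\mathcal Y=\Sigma\times\{\pm1\}$. A register gives an answer in $\mathcal Y\cup\{\bot\}$. Its values form the disjoint union

$$\Omega=(\mathcal X\times\{\pm1\})\ \sqcup\ (\mathcal C\times\{\pm1\})\ \sqcup\ (\mathcal I\times\mathcal Y)\ \sqcup\ \{*\}.$$

We call the first three parts *seed values*, *input markers* and *answer markers*. Write $D=|\Omega|\le7k$.

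For $u\in\mathcal U$, and also for $u=0$, define two vectors in $\mathbb R^\Omega$ as follows.

| Coordinate | $T(u)$, using a coloring | $\bar T(u)$, using no coloring |
|---|---|---|
| $(x,z)$ | $\dfrac{1+zZ_x(u)/W}{8\lvert\mathcal X\rvert}$ | $\dfrac1{8\lvert\mathcal X\rvert}$ |
| $(c,z)$ | $\dfrac{1+zu(c)}{8\lvert\mathcal C\rvert}$ | $\dfrac{1+zu(c)}{8\lvert\mathcal C\rvert}$ |
| $(i,(\sigma,z))$ | $\dfrac1{4\lvert\mathcal I\rvert\lvert\mathcal Y\rvert}$ | $\dfrac1{4\lvert\mathcal I\rvert\lvert\mathcal Y\rvert}+\dfrac{1+z\bar Z_{i,\sigma}(u)/W}{4\lvert\mathcal Y\rvert}$ |
| $*$ | $\dfrac14$ | $\dfrac{1-\lvert\mathcal I\rvert}4$ |

Both vectors sum to one and are affine in $u$. On $\mathcal G$, the vector $T(u)$ is a distribution, while $\bar T(u)$ has exactly one negative entry.

Let $\bar R_i$ be the stochastic matrix that sends the answer marker $(i,y)$ to $y$, for each $y$, and every other value to $\bot$. Set $\kappa=1/(2m)$ and $\zeta=k^{-7}$. A *reading* is a triple $o=(\alpha,\beta,z)\in\Omega^2\times\{\pm1\}$. Define

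$$\bar Q=(1-\kappa)I+\kappa\,\bar T(0)\mathbf 1^\top,\qquad\bar A(o)=\frac{\bar Q+z\zeta\,e_\beta e_\alpha^\top}{2D^2}.\tag{3.3}$$

The process has horizon $m+2$, and its first observation is constant. For $h\in[m]$, the action is $u_h\in\mathcal U$. The next observation consists of one reading $o_{b,h+1}$ for each register $b\le h$. The last action is $(i_1,\dots,i_m)\in\mathcal I^m$, and the last observation is a tuple of answers $(y_1,\dots,y_m)$. We set

$$P(o\,\|\,a)=\prod_{b=1}^m e_{y_b}^\top\,\bar R_{i_b}\,\bar A(o_{b,m+1})\cdots\bar A(o_{b,b+1})\,\bar T(u_b).\tag{3.4}$$

Taking Kronecker products over the registers gives an OOM of dimension $D^m$.

**Lemma 3.3.** On $\mathcal G$, formula (3.4) defines a process, whether or not the graph is colorable. Its next-observation probabilities can be computed from the graph and $\mathcal U$ in time $k^{O(m)}$.

*Proof.* Given in §A.3. □

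### 3.4. The Latent Realization

A proper coloring provides a change of basis that removes the negative entry. Let $R_i$ agree with $\bar R_i$, except that it sends the seed value $(x,z)$ to $(x(i),z)$.

**Lemma 3.4** (Change of basis). For every proper coloring there is an invertible matrix $G$ such that

$$GT(u)=\bar T(u),\qquad\bar R_iG=R_i,\qquad\mathbf 1^\top G=\mathbf 1^\top,\qquad\|G\|,\|G^{-1}\|\le6k^2.$$

*Proof.* Given in §A.4. □

An ordinary noisy reading of the seed, together with the answers, could reveal the coloring. We instead choose an emission kernel that depends on $G$. Its dependence on the coloring cancels that of the transitions exactly.

**Lemma 3.5** (Undercomplete realization). If the graph is 3-colorable and $\mathcal G$ holds, then $P=P_{\theta^*}$ for a POMDP $\theta^*\in\Theta_{k^{cm}}$, where $c$ is an absolute constant.

*Proof.* Given in §A.5. □

## 4. Theory

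We first introduce a statistic that separates $P$ from every narrow POMDP when the graph is far from colorable. We then state the results.

### 4.1. The Score

Define the *score* of an episode by

$$\Phi=\prod_{b=1}^m\phi(u_b,i_b,y_b),\qquad\phi(u,i,(\sigma,z))=z\,\mathbb E_{j\sim i}\big[u(j,\sigma(j))\big],\qquad\phi(u,i,\bot)=0.$$

It lies in $[-1,1]$. Put $\rho=(8W)^{-m}$. All expectations of $\Phi$ are taken under $\bar\pi$.

**Lemma 4.1.** On $\mathcal G$, we have $\mathbb E_P[\Phi]\ge\rho$.

*Proof.* Given in §B.1. □

**Lemma 4.2.** If the graph is far from colorable, then every POMDP $\theta$ of width at most $2^{m^2}$ has $\mathbb E_\theta[\Phi]\le\rho/2$.

*Proof.* Given in §B.2. □

Lemma 4.2 places no condition on the emissions of $\theta$. It uses only the fact that the final answers depend on the past through the state at step $m+1$.

### 4.2. Main Theorem

Write

$$S_\eta(K)=2^{(\log K)^{2-\eta}}=K^{(\log K)^{1-\eta}}.$$

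**Theorem 4.3** (Number of latent states). Fix $\eta\in(0,1)$. There is a randomized quasi-polynomial-time map from 5-regular graphs to an integer $K$ and an OOM with description length $\mathrm{poly}(K)$. With probability at least $0.99$, the OOM defines a process $P$ with the following properties.

1. If the graph is 3-colorable, then $P=P_{\theta^*}$ for some $\theta^*\in\Theta_K$.
2. If the graph is far from colorable, then $d(P,P_\theta)>0.99$ for every POMDP $\theta$ of width at most $S_\eta(K)$.

The same holds with horizon at most $\log K$ if $0.99$ in property 2 is replaced by $1/K$.

**Theorem 4.4** (Hardness of learning). Fix $\eta\in(0,1)$. Under Assumption 2.2, no randomized algorithm with running time $2^{(\log K)^{O(1)}}$ achieves either of the following with probability at least $2/3$.

(a) For every $\theta^*\in\Theta_K$, it returns a POMDP $\widehat\theta$ of width at most $S_\eta(K)$ with $d(P_{\widehat\theta},P_{\theta^*})\le0.99$.

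(b) For every $\theta^*\in\Theta_K$ with $H\le\log K$, it returns a POMDP $\widehat\theta$ of width at most $S_\eta(K)$ with $d(P_{\widehat\theta},P_{\theta^*})\le1/K$.

This remains true if the algorithm may collect episodes with policies of its choice and is given an exact OOM of $\theta^*$.

*Proof.* Both theorems are proved in §5. □

A polynomial-time algorithm can list only polynomially many states. For such algorithms, Theorem 4.4 therefore holds with no restriction on the width. The next result shows that prediction is not the obstacle.

**Proposition 4.5.** Given $n$ and $\eta$, an algorithm learns an exact OOM of any hard instance used in Theorem 4.4, with probability at least $1-1/K$. It uses $\mathrm{poly}(K)$ time and $\mathrm{poly}(K)$ episodes from $\bar\pi$.

*Proof.* Given in §B.3. □

We finally apply the theorem to the two usual estimators. For a POMDP $\theta$ equipped with left inverses $U_h^\theta$, define

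$$(\mathbb F^\theta_{h,a'}f)(o,o')=\sum_s(U^\theta_hf)(s)\,\mathbb P_\theta(o_h=o,\ o_{h+1}=o'\mid s_h=s,\ a_h=a').$$

Under $\bar\pi$, let $P^\ddagger_{h,a}$ be the law of $o_{h-1:h}$ given $a_{h-1}=a$. Let $P^\dagger_{h,a,a'}$ be the law of $o_{h-1:h+1}$ given $a_{h-1:h}=(a,a')$. Here $o_0$ and $a_0$ are constants, and hats denote empirical laws.

In our setting, the confidence region $\widehat\Theta$ of Guo et al. (2022) consists of the $K$-undercomplete POMDPs that have the correct law of $o_1$ and satisfy

$$\big\|\mathbb F^\theta_{h,a'}\widehat P^\ddagger_{h,a}-\widehat P^\dagger_{h,a,a'}\big\|_1\le K^{-4}\qquad\text{for all }h<H\text{ and all }a,a'.\tag{4.1}$$

The operator acts on the last observation coordinate.

**Corollary 4.6.** Under Assumption 2.2, no quasi-polynomial-time algorithm performs either task below with probability at least $3/4$ for every $\theta^*\in\Theta_K$.

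1. Given $K^c$ episodes, where $c$ is a sufficiently large constant, return any member of $\widehat\Theta$.
2. Given $K^{c+3}$ episodes, for any fixed $c\ge1$, return a POMDP described by at most $K^c$ bits whose likelihood is at least $e^{-K^c}$ times that of $\theta^*$.

*Proof.* Given in §B.4. □

The proof also shows that, with high probability, $\widehat\Theta$ contains $\theta^*$ and all its members are within distance $1/K$ of $\theta^*$. Thus the learning problem has polynomial sample complexity.

## 5. Proof of Theorems 4.3 and 4.4

**Parameters.** Let $\ell=\lceil256/\rho^2\rceil$. Let $P^{(\ell)}$ run $\ell$ independent rounds of $P$ within one episode, with a single dummy action between rounds. It has an OOM of dimension $D^m$. Whenever $P$ has a latent realization, restarting that realization in each round gives one for $P^{(\ell)}$.

Since $W\le k$, we have $1/\rho,\ \ell\le k^{O(m)}$. Take $K=k^{c_1m}$, where the absolute integer $c_1$ exceeds the constant of Lemma 3.5 and ensures

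$$K\ge\ell(m+2),\qquad K\ge16/\rho.$$

Then $m+2\le\log K=O((\log n)^{p+2})$, so $K$ is quasi-polynomial in $n$. Our choice of $p$ gives $(p+2)(2-\eta)<2p$. Hence

$$S_\eta(K)\le2^{m^2}.\tag{5.1}$$

**Proof of Theorem 4.3.** Output $P^{(\ell)}$, or $P$ for the short-horizon version. Condition on $\mathcal G$. Lemmas 3.3 and 3.5 show that the output is a process and give property 1.

Suppose that the graph is far from colorable. In the short-horizon version, Lemmas 4.1 and 4.2, together with (5.1) and $|\Phi|\le1$, give $d(P,P_\theta)\ge\rho/4>1/K$.

For the long-horizon version, let $\Phi_r$ be the score of round $r$. Define the event

$$\mathcal D=\Big\{\frac1\ell\sum_{r=1}^\ell\Phi_r\ge\frac{3\rho}4\Big\}.$$

By Lemma 4.1 and Hoeffding's inequality,

$$P^{(\ell)}(\mathcal D)\ge1-e^{-\ell\rho^2/32}\ge0.999.\tag{5.2}$$

Now take any $\theta$ of width at most $S_\eta(K)$. Its rounds need not be independent. However, conditional on all earlier rounds, each round is a POMDP of no greater width with some initial distribution. Lemma 4.2 bounds the conditional mean of $\Phi_r$ by $\rho/2$. The Azuma–Hoeffding inequality gives

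$$P_\theta(\mathcal D)\le e^{-\ell\rho^2/32}\le0.001.\tag{5.3}$$

The distance is therefore at least $0.998$. □

**Proof of Theorem 4.4.** Suppose that a learner as in (a) or (b) exists. We use it to decide the problem in Fact 2.3.

**Algorithm 1** (Deciding colorability with a learner)

1. Draw $\mathcal U$. Reject if some $|\bar Z_{i,\sigma}(u)|$ exceeds $W$.
2. Run the learner on $P^{(\ell)}$ in case (a), or on $P$ in case (b). Give it the OOM and simulate its episodes by Lemma 3.3.
3. Reject if it exceeds its time bound or does not return a POMDP $\widehat\theta$ of width at most $S_\eta(K)$.
4. Sample episodes from $\widehat\theta$ under $\bar\pi$.
   - In case (a), estimate $P_{\widehat\theta}(\mathcal D)$ within $0.003$. Accept if the estimate exceeds $0.005$.
   - In case (b), estimate $\mathbb E_{\widehat\theta}[\Phi]$ within $\rho/8$. Accept if the estimate exceeds $11\rho/16$.

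In step 4, $\mathrm{poly}(K)$ episodes give the stated accuracy with probability $0.99$. All probabilities are rational and can be sampled with negligible error. The total running time is quasi-polynomial in $n$.

If the graph is colorable and $\mathcal G$ holds, the learner faces a member of $\Theta_K$. When it succeeds in case (a), (5.2) gives $P_{\widehat\theta}(\mathcal D)\ge0.009$. When it succeeds in case (b), Lemma 4.1 gives $\mathbb E_{\widehat\theta}[\Phi]\ge\rho-2/K\ge7\rho/8$. The algorithm thus accepts with probability greater than $0.6$.

If the graph is far from colorable, (5.3) or Lemma 4.2 applies to every output that passes step 3. The algorithm accepts with probability at most $0.02$. This contradicts Assumption 2.2. □

## A. Proofs for §3

### A.1. Proof of Lemma 3.1

The $t$ base seeds are independent, so it suffices to consider one. Fix an edge $vv'$. Since $w(v)\ne w(v')$, the pair $(\psi(w(v)),\psi(w(v')))$ is uniform over the six ordered pairs of distinct colors. The masks $g(v),g(v')$ are uniform and independent of each other and of $\psi$. The label is therefore uniform over its $6\cdot9=54$ possibilities.

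A share of this edge is determined by the label. Any other share belongs to a third vertex $v''$. By 3-wise independence, $g(v'')$ is uniform and independent of $(\psi,g(v),g(v'))$. Hence each share of $v''$, taken alone, is uniform and independent of the label. □

### A.2. Proof of Lemma 3.2

Each indexed member of $\mathcal U$ is a uniform sign vector, because of the common random multiplier. Each $Z_x$ and each $\bar Z_{i,\sigma}$ is a linear form whose squared coefficients sum to at most $L$. For $\bar Z_{i,\sigma}$, this follows from $\sum_\tau\Gamma(j,\tau\mid i,\sigma)=1$.

Hoeffding's inequality bounds each failure probability by $2e^{-W^2/(2L)}\le2e^{-m^2/2}$. There are at most $(2k)^{m+1}$ conditions. Since $\log k=o(m)$, the union bound tends to zero. □

### A.3. Proof of Lemma 3.3

This proof uses only the bounds on $\bar Z$. They imply $\|\bar T(u)\|_1\le k$. They also imply that every entry of $\bar R_i\bar T(u)$ is at least $1/(8k)$. Indeed, the entry at $y\in\mathcal Y$ is at least $1/(4|\mathcal I||\mathcal Y|)$, and the entry at $\bot$ is $3/4-1/(4|\mathcal I|)$. The same statements hold for $u=0$.

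For every $r\ge0$,

$$\bar Q^r=(1-\kappa)^rI+\big(1-(1-\kappa)^r\big)\bar T(0)\mathbf 1^\top.\tag{A.1}$$

Thus $\|\bar Q^r\|\le2k$, and every entry of $\bar R_i\bar Q^r\bar T(u)$ is at least $1/(8k)$.

For $r\le m$, expand $(2D^2)^r\bar A(o_r)\cdots\bar A(o_1)$ using (3.3). A term with $q\ge1$ rank-one factors has norm at most $\zeta^q(2k)^{q+1}$. After application to $\bar T(u)$, these terms have total $\ell^1$ norm at most

$$2k^2\big((1+2k\zeta)^m-1\big)\le8mk^{-4}<\frac1{8k}.$$

Every factor in (3.4) is therefore positive.

Normalization and the condition on the marginals follow from

$$\sum_o\bar A(o)=\bar Q,\qquad\mathbf 1^\top\bar Q=\mathbf 1^\top,\qquad\mathbf 1^\top\bar R_i=\mathbf 1^\top,\qquad\mathbf 1^\top\bar T(u)=1.$$

These identities also express each prefix probability as a product of explicit matrix products. Taking ratios gives the next-observation probabilities. □

### A.4. Proof of Lemma 3.4

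Define $N_1$ on input markers and $N_2$ on seed values by

$$N_1e_{((j,\tau),z)}=\frac{z|\mathcal C|}{2W|\mathcal X|}\sum_{x:\,x(j)=\tau}\big(e_{(x,+1)}-e_{(x,-1)}\big),$$

$$N_2e_{(x,z)}=\sum_{i\in\mathcal I}\big(e_{(i,(x(i),z))}-e_*\big).$$

Each map vanishes on all other basis vectors. Their supports give $N_1^2=N_2^2=N_1N_2=0$. Their columns sum to zero, and $\|N_1\|\le k$, $\|N_2\|\le2k$. Set

$$G=(I-N_1)(I+N_2)=I-N_1+N_2,\qquad G^{-1}=(I-N_2)(I+N_1).$$

The norm bounds and $\mathbf 1^\top G=\mathbf 1^\top$ follow.

The vector $N_1T(u)$ is supported on seed values, where

$$(N_1T(u))(x,z)=\frac{zZ_x(u)}{8W|\mathcal X|}.$$

Subtracting it makes those entries constant. The vector $N_2T(u)$ has entry $-|\mathcal I|/4$ at $*$. By Lemma 3.1, its entry at $(i,(\sigma,z))$ is

$$\sum_{x:\,x(i)=\sigma}\frac{1+zZ_x(u)/W}{8|\mathcal X|}=\frac{1+z\bar Z_{i,\sigma}(u)/W}{4|\mathcal Y|}.$$

This proves $GT(u)=\bar T(u)$.

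Finally, $\bar R_iN_1=0$, because $\bar R_i$ sends all seed values to $\bot$. Also, $\bar R_iN_2e_{(x,z)}=e_{(x(i),z)}-e_\bot$. Hence $\bar R_iG=R_i$. □

### A.5. Proof of Lemma 3.5

**Transitions.** Put

$$Q=(1-\kappa)I+\kappa T(0)\mathbf 1^\top.$$

This is a stochastic matrix with stationary distribution $T(0)$. Its entries are at least $\kappa/(8k)\ge k^{-2}$. Lemma 3.4 gives $Q=G^{-1}\bar QG$.

There is one state at step 1. For $h\in[m]$, the state at step $h+1$ holds a pair $(\omega,\omega')\in\Omega^2$ for each register $b\le h$. The registers are updated independently:

- The new register draws $\omega\sim T(u_h)$.
- An older register sets $\omega$ equal to its previous $\omega'$.
- Each register then draws $\omega'$ with probability $Q(\omega',\omega)$.

The final state is the tuple of answers obtained by applying $R_{i_b}$ to the last $\omega'$ of register $b$. It is observed exactly.

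**Emissions.** At the intermediate steps, each register independently emits a reading from

$$\mathcal E\big((\alpha,\beta,z)\mid\omega,\omega'\big)=\frac1{2D^2}\left(1+z\zeta\,\frac{G^{-1}(\omega',\beta)\,G(\alpha,\omega)}{Q(\omega',\omega)}\right).\tag{A.2}$$

The second term in parentheses has absolute value at most $36k^6\zeta\le1$, and it cancels on summing over $z$. Thus $\mathcal E$ is stochastic.

**The process.** Combining (3.3) and (A.2) gives

$$\mathcal E(o\mid\omega,\omega')\,Q(\omega',\omega)=\big(G^{-1}\bar A(o)G\big)(\omega',\omega).$$

Given its actions $u$ and $i$, a register therefore produces readings $o_1,\dots,o_r$ and answer $y$ with probability

$$e_y^\top R_i\,\big(G^{-1}\bar A(o_r)G\big)\cdots\big(G^{-1}\bar A(o_1)G\big)\,T(u)=e_y^\top\bar R_i\,\bar A(o_r)\cdots\bar A(o_1)\,\bar T(u).$$

Independence of the registers gives (3.4).

**Undercompleteness.** For a vector $g$ indexed by readings, define

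$$(Ug)(\omega,\omega')=\frac{D^2}\zeta\,Q(\omega',\omega)\sum_{\alpha,\beta,z}z\,G^{-1}(\omega,\alpha)\,G(\beta,\omega')\,g(\alpha,\beta,z).$$

Substitute the column of (A.2) indexed by $(\tilde\omega,\tilde\omega')$. The sum over $z$ removes the constant term. The sums over $\alpha$ and $\beta$ give $\mathbb 1\{\omega=\tilde\omega\}$ and $\mathbb 1\{\omega'=\tilde\omega'\}$. Hence $U\mathcal E=I$.

Each entry of $U$ has absolute value at most $36k^4D^2/\zeta$, so $\|U\|\le k^{O(1)}$. The emission matrix at step $h+1$ has the left inverse $U^{\otimes h}$, whose norm is $k^{O(m)}$.

**Size and coverage.** All state, action and observation sets have size $k^{O(m)}$. Since $\mathcal U$ has mean zero, $\mathbb E_uT(u)=T(0)$. Under $\bar\pi$, the registers are therefore independent, and each pair has probability

$$T(0)(\omega)\,Q(\omega',\omega)\ge\frac1{8k^3}.$$

Each answer of a register has probability at least $1/(8k)$, because of the answer markers and the value $*$. Every state of the POMDP thus has probability at least $k^{-O(m)}$. □

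## B. Proofs for §4

### B.1. Proof of Lemma 4.1

Consider a register with $r\le m$ readings. Sum out its readings and use (A.1). Given $u$ and $i$, the probability of the answer $(\sigma,z)$ is a term independent of $z$, plus

$$(1-\kappa)^r\,\frac{z\bar Z_{i,\sigma}(u)}{4W|\mathcal Y|}.$$

For every $j$ in the support of $j\sim i$, pairwise independence of $\mathcal U$ gives

$$\mathbb E_u\big[\bar Z_{i,\sigma}(u)\,u(j,\sigma(j))\big]=\Gamma(j,\sigma(j)\mid i,\sigma)=1.$$

Summing over the answers yields $\mathbb E[\phi]=(1-\kappa)^r/(4W)\ge1/(8W)$. The registers are independent under $\bar\pi$, so $\mathbb E[\Phi]\ge\rho$. □

### B.2. Proof of Lemma 4.2

**Each state defines a strategy.** Fix a state $s$ of $\theta$ at step $m+1$. Draw a uniform last action $\mathbf i\in\mathcal I^m$, and let $\theta$ generate its last observation from $s$.

Write an answer in $\mathcal Y$ as $(\sigma_b,z_b)$. For an answer $\bot$, set $z_b=0$ and let $\sigma_b$ be a fixed label. The resulting random map $\mathbf i\mapsto\boldsymbol\sigma$ is a strategy for the first player in the $tm$-fold game.

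Draw $\mathbf j\sim\mathbf i$ independently of the answers given $\mathbf i$. Its marginal law is uniform on $\mathcal J^m$. Let $q_s(\cdot\mid\mathbf j)$ be the conditional law of $\boldsymbol\sigma(\mathbf j)$ given $\mathbf j$.

The second player can answer by sampling independently from $q_s(\cdot\mid\mathbf j)$. Applying (3.2) to this pair of strategies gives

$$\mathbb E_{\mathbf j}\sum_{\boldsymbol\tau}q_s(\boldsymbol\tau\mid\mathbf j)^2\le2^{-c_0tm}.\tag{B.1}$$

**Each state has a small score polynomial.** Under $\bar\pi$, the last action is independent of the past. Given that action and $s_{m+1}$, the last observation is independent of $u_{1:m}$. Hence

$$\mathbb E_\theta[\Phi\mid u_{1:m},\,s_{m+1}=s]=f_s(u_{1:m}):=\sum_{\mathbf j,\boldsymbol\tau}\xi_s(\mathbf j,\boldsymbol\tau)\prod_{b=1}^mu_b(j_b,\tau_b).$$

In terms of the experiment above, the coefficients are

$$\xi_s(\mathbf j,\boldsymbol\tau)=L^{-m}\,\mathbb E\Big[\prod_bz_b\cdot\mathbb 1\{\boldsymbol\sigma(\mathbf j)=\boldsymbol\tau\}\,\Big|\,\mathbf j\Big].$$

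Thus $|\xi_s(\mathbf j,\boldsymbol\tau)|\le L^{-m}q_s(\boldsymbol\tau\mid\mathbf j)$. By (B.1),

$$\|\xi_s\|_2^2\le\big(2^{-c_0t}/L\big)^m.$$

The polynomial $f_s$ has total degree at most $m$. Its $m$-th power has degree at most $m$ in each vector $u_b$. Since $\mathcal U$ is $m$-wise independent, $\mathbb E[f_s^m]$ has the same value as under fully independent signs. As $m$ is even, Fact 2.5 gives

$$\big(\mathbb E|f_s|^m\big)^{1/m}\le m^{m/2}\|\xi_s\|_2\le\big(m\,2^{-c_0t}/L\big)^{m/2}.$$

**Choosing the state cannot compensate.** However $s_{m+1}$ depends on the loading actions,

$$\mathbb E_\theta[\Phi]\le\mathbb E\max_s|f_s|\le\Big(\sum_s\mathbb E|f_s|^m\Big)^{1/m}\le2^m\big(m\,2^{-c_0t}/L\big)^{m/2}.$$

The last step uses the bound $2^{m^2}$ on the width. Since $W\le2m\sqrt L$, we obtain

$$\frac{\mathbb E_\theta[\Phi]}\rho\le\big(32\,m^{3/2}\,2^{-c_0t/2}\big)^m.$$

Here $m$ is polylogarithmic in $n$, while $2^{-c_0t/2}\le n^{-c_0/2}$. The right-hand side is at most $1/2$ for large $n$. □

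### B.3. Proof of Proposition 4.5

Number the edges arbitrarily. The index sets, the constants and the matrices $\bar R_i$ then depend only on $n$ and $\eta$. Moreover, $\bar T(0)$ is the average of $\bar T(u)$ over the loading actions. It therefore suffices to recover $\bar T(u)$ for each action.

By (3.3),

$$\mathbb P\big(o_2=(\alpha,\beta,z)\mid a_1=u\big)=\frac{1+z\zeta\,\bar T(u)(\alpha)}{2D^2}.$$

Every entry of $\bar T(u)$ is an integer multiple of the reciprocal of the known integer

$$8\cdot3^t\,W\,|\mathcal X|\,|\mathcal C|\,|\mathcal I|\,|\mathcal Y|=k^{O(1)}.$$

By Hoeffding's inequality and a union bound, $\mathrm{poly}(K)$ episodes estimate all entries to within one third of this spacing, with probability at least $1-1/K$. Rounding recovers them exactly. Formula (3.4) then gives $P$, and hence $P^{(\ell)}$. □

### B.4. Proof of Corollary 4.6

We show that either task solves the learning problem in Theorem 4.4(b).

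**Moment equations.** With $\mathrm{poly}(K)$ episodes, all empirical laws in (4.1) have $\ell^1$ error at most $K^{-5}/2$, except with probability $1/K$. Condition on this event.

We have $P^\dagger=\mathbb F^{\theta^*}P^\ddagger$, and every $K$-undercomplete model has $\|\mathbb F^\theta\|\le K$. Thus $\theta^*\in\widehat\Theta$. For any $\theta\in\widehat\Theta$, the operator $\Delta_h=\mathbb F^\theta_{h,a'}-\mathbb F^{\theta^*}_{h,a'}$ satisfies

$$\|\Delta_hP^\ddagger_{h,a}\|_1\le2K^{-4}.\tag{B.2}$$

Fix an action sequence and let $P^*_{1:h}$ be the true law of the first $h$ observations. Since the first observations have the same law, telescoping gives

$$P_\theta-P_{\theta^*}=\sum_{h=1}^{H-1}\mathbb F^\theta_{H-1}\cdots\mathbb F^\theta_{h+1}\,\Delta_h\,P^*_{1:h}.$$

A nonempty product to the left of $\Delta_h$ equals $U^\theta_{h+1}$ followed by a stochastic map. Its norm is at most $K$.

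For $h\ge2$, let $v_{s,a}$ be the true law of $o_h$ given $(s_{h-1},a_{h-1})=(s,a)$. Let $\mu$ be the true law of $s_{h-1}$ under $\bar\pi$. Averaging over $a_{1:h-2}$ and using the triangle inequality, we get

$$\mathbb E\|\Delta_hP^*_{1:h}\|_1\le\sum_s\mu(s)\|\Delta_hv_{s,a}\|_1=\big\|(U^{\theta^*}_{h-1}\otimes\Delta_h)P^\ddagger_{h,a}\big\|_1\le2K^{-3}.$$

For $h=1$, (B.2) gives this bound directly. Consequently $d(P_\theta,P_{\theta^*})\le HK^{-2}\le1/K$. Undercompleteness also bounds the width of $\theta$ by $K$. Finding any such $\theta$ would contradict Theorem 4.4(b).

**Likelihood.** Fix $\theta$ with $d(P_\theta,P_{\theta^*})>1/K$. The Hellinger affinity of their episode laws is at most $\sqrt{1-K^{-2}}\le e^{-1/(2K^2)}$.

Apply Markov's inequality to the square root of the likelihood ratio on $K^{c+3}$ episodes. The probability that $\theta$ meets the likelihood requirement is at most

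$$\exp\big(K^c/2-K^{c+1}/2\big).$$

There are at most $2^{K^c+1}$ permitted descriptions. By a union bound, with probability $1-o(1)$, every permitted model that meets the requirement is within distance $1/K$. Its width is at most $K^c\le S_\eta(K)$ for large $K$. This again contradicts Theorem 4.4(b). □
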